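# Knowing Only the Suspense: Timely Decision Making under Worst-Case Path-Dependent Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a decision-maker who buys samples of a time series in order to predict an adverse event before it occurs. She knows the event's continuous survival curve, her "suspense", but not how its timing depends on the past of the series. We assume that the cost $C_r$ of missing the deadline is at least the cost $C_1$ of a false all-clear, and that delay costs accrue until the decision or the event.

We show that she can fix a *cutoff date* and otherwise ignore the deadline. For every time series, this rule is minimax among nonrandomized policies up to the factor $(1-C_1/(eC_r))^{-1}\le e/(e-1)$, and the constant in this bound is sharp. When samples are free, the same guarantee holds against the worst-case risk of a decision-maker who is told the dependence. With costly samples and a non-Markov series, that stronger guarantee can fail by an unbounded factor.

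We also determine the price of dependence. If $R^\perp$ is the optimal risk under an independent deadline and $p$ is the prior probability of the event, the worst-case risk is at most $\sqrt{2pC_1R^\perp}$, and this is sharp. In the drift-diffusion model with an exponential deadline of rate $\lambda\to0$, a fee $O(\lambda)$ and no delay cost, the worst-case risk is asymptotically $4R^\perp$, and a single sample attains it.

## 1 Introduction

A clinician who orders tests to anticipate a patient's deterioration works against a deadline, and that deadline is driven by the same physiology that the tests measure. Alaa and van der Schaar [1] built this feature into a model of timely decision making. Their decision-maker pays for each sample, sets a "rendezvous" for the next one, and faces an adverse event whose timing depends on the series. To compute her policy she must know that dependence exactly.

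The dependence is hard to learn. A survival curve can be estimated from event times alone, whereas its link to the series involves the stretches between samples that nobody observed. In this paper we ask what the survival curve is worth by itself. How should one act when only the suspense is known, and how much harm can the unknown dependence do?

Let $F$ be the continuous distribution function of the event time, and let $V(t)$ be the optimal risk of the ordinary problem with horizon $t$ and no random deadline. The answer is governed by
$$B=\inf_{t\ge0}\,\{pC_rF(t)+V(t)\}.$$
We allow every deadline with law $F$ that does not anticipate the series. Assuming $C_r\ge C_1$ and the loss (1) below, we prove the following.

- The minimax risk over nonrandomized policies lies between $(1-C_1/(eC_r))B$ and $B$, and the constant is sharp (Theorem 1).
- With free samples, the lower bound persists when the deadline mechanism is chosen first and disclosed (Theorem 2). The assumption of free samples cannot be dropped in general (Proposition 1).
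- Dependence can raise the risk from $R^\perp$ to $\sqrt{2pC_1R^\perp}$, and no further (Theorem 3).
- Suppose delay is free and the current value of the series is a sufficient statistic. Then one rendezvous is optimal in the worst case, up to the factor of Theorem 1 and one fee (Corollary 1). For a drift-diffusion with a slow exponential deadline and a small fee, it is optimal to second order (Theorem 4).

**Related Works** Sequential testing under an independent deadline was studied in [2, 3]. The deadline depends on the hypothesis in [4, 5], on the hypothesis and the chosen test in [6], and on the series in [1]. Optimal stopping with a general random horizon is treated in [7]. All of these works take the joint law of the deadline and the observations as given. Our adversary's reply to a fixed policy is a distribution-constrained stopping problem in the sense of [8].

The upper bound $B$ is a union bound, the elementary half of Makarov's bounds for fixed marginals [9]. Bonacorsi [10] applies it to a fixed sequential rule facing a dependent lifetime. Our contribution is the converse, for all policies and with deadlines that cannot see the future. We know of no earlier converse of this kind.

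The proofs borrow two ideas from online algorithms. The exponential mixing law of Lemma 1 is a variant of the one used for randomized ski rental [11]. Spreading the event evenly over undecided cases resembles the balancing rule for online matching [12]. The factor four between fixed-sample and sequential Gaussian tests is classical [13]. What is new in Theorem 4 is that a dependent deadline forces this factor on every sequential policy.

## 2 Timely Decision Making with a Known Survival Curve

**Time Series Model** A latent variable $\Theta\in\{0,1\}$ has prior $\mathbb P(\Theta=1)=p\in(0,1)$. Given $\Theta=\theta$, the series $X$ has law $\mathbb P_\theta$, with expectation $\mathbb E_\theta$. These are laws of the unstopped series. The process $X$ is right-continuous, takes values in a Euclidean space, and has natural filtration $(\mathcal F_t)$. It need not be Markov.

**Deadlines** The adverse event occurs at time $\tau$, with $\tau=\infty$ when $\Theta=0$. When $\Theta=1$, we require that
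$$K_t=\mathbb P_1(\tau\le t\mid X)$$
be adapted. Conversely, every adapted, right-continuous, nondecreasing $K$ with $K_0=0$ and values in $[0,1]$ defines a deadline, possibly infinite.

Fix a continuous distribution function $F$ on $[0,\infty)$ with $F(0)=0$. The survival curve $S=1-F$ is the initial suspense function of [1]. Let $\mathcal T_F$ be the set of deadlines with $\mathbb P_1(\tau\le t)=F(t)$ for all $t$. It contains the independent deadline $\tau^\perp$, for which $K=F$. Deadlines in $\mathcal T_F$ may depend on the whole past, whereas those of [1] depend on the current value of the series. Section 3.4 treats deadlines of that kind as well.

**Policies and Risks** A policy $\pi$ says what to do as long as the event has not occurred. It generates a sample count $N_t$, a decision time $T$ and a decision $d\in\{0,1\}$. Each sample costs $C_s\ge0$.

- If $C_s>0$, policies have the rendezvous form. At time 0 and after each sample, the decision-maker chooses a date at which she will either sample or declare a specified decision. Her choice is a measurable function of the samples so far.
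- If $C_s=0$, she may watch continuously. A policy is then any stopping time $T$ with an $\mathcal F_T$-measurable $d$.

Policies are not randomized. The cost accrued by time $t$ is
$$c_t=C_d(t\wedge T)+C_sN_{t\wedge T}+\big(C_1\mathbf 1_{\{d=0,\Theta=1\}}+C_0\mathbf 1_{\{d=1,\Theta=0\}}\big)\mathbf 1_{\{T\le t\}},$$
where $C_0,C_1>0$, $C_d\ge0$ and $c_{0-}=0$. The risk is
$$R(\pi,\tau)=\mathbb E\big[c_{\tau-}+C_r\mathbf 1_{\{\tau\le T,\ \tau<\infty\}}\big].\tag{1}$$
This differs from the loss in [1] in two conventions. We do not refund the delay cost when the deadline is missed, and we count a decision at time $\tau$ as late.

Throughout, missing the deadline is at least as costly as a false all-clear, and we write
$$\rho=\frac{C_r}{C_1}\ge1,\qquad \kappa=1-\frac1{e\rho},\qquad \gamma=\frac{(1-p)C_0}{pC_1},\qquad \beta=\min\{1,\gamma\}.$$
We compare three risks:
$$R^\perp=\inf_\pi R(\pi,\tau^\perp),\qquad \underline R=\sup_{\tau\in\mathcal T_F}\inf_\pi R(\pi,\tau),\qquad \overline R=\inf_\pi\sup_{\tau\in\mathcal T_F}R(\pi,\tau).$$
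In $\underline R$ the decision-maker is told the mechanism $K$, and in $\overline R$ she knows only $F$. Clearly $R^\perp\le\underline R\le\overline R$.

## 3 Structure of the Robust Policy

Write $R(\pi,\infty)=\mathbb E[c_\infty]$ for the risk in the absence of a deadline.

> **Cutoff policies.** A policy has *cutoff* $t$ if $T\le t$ on every path. Let $V(t)$ be the infimum of $R(\pi,\infty)$ over such policies. The *cutoff risk* is $B=\inf_{t\ge0}\{pC_rF(t)+V(t)\}$.

A policy with cutoff $t$ satisfies $R(\pi,\tau)\le R(\pi,\infty)+pC_rF(t)$ for all $\tau\in\mathcal T_F$. Hence
$$\overline R\le B.\tag{2}$$

### 3.1 Cutting a Policy Short

To *cut $\pi$ at $\sigma$* means to follow $\pi$ strictly before $\sigma$ and, if it has not yet decided, to declare 0 at $\sigma$ without sampling. Cutting never increases the loss when $\Theta=0$. We record two consequences.

First, cutting at a date $h$ raises $R(\pi,\tau)$ by at most $pC_1S(h)$, uniformly over $\tau\in\mathcal T_F$. So all three risks can be computed over *bounded* policies, meaning those with some finite cutoff.

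Second, cutting at $t'$ and letting $t'\downarrow t$ shows that every policy and every date satisfy
$$B\le R(\pi,\infty)+pC_rF(t)+pC_1\mathbb P_1(T>t).\tag{3}$$

The obstacle to a lower bound is that the event also cancels fees and errors that would have come later. The next lemma bounds this effect. For a continuous, nondecreasing, adapted process $D$ with $D_0=0$, define the *additive risk*
$$J_D(\pi)=R(\pi,\infty)+pC_r\,\mathbb E_1[D_T].$$

**Lemma 1 (Linearization).** *Let $\pi$ be bounded, and let $\tau$ be a deadline such that, $\mathbb P_1$-almost surely, $K_t=D_t\wedge1$ for all $t\le T$. Let $\pi_u$ be $\pi$ cut at $\sigma_u=\inf\{t:D_t\ge u\}$. Then*
$$R(\pi,\tau)\ge\kappa\inf_{0<u\le1}J_D(\pi_u).$$

**Proof:** Let $U$ be an independent random variable with tail
$$H(x)=\mathbb P(U>x)=\kappa^{-1}\big(1-e^{\rho x-1}/\rho\big)^+.$$
We have $H(0)=1$, and $H$ vanishes from $u_1=(1+\ln\rho)/\rho\le1$ onwards. Since $e^{z-1}\ge z$,
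$$\kappa H(x)\le(1-x)^+.\tag{4}$$
On $(0,u_1)$ we have $\kappa(\rho H-H')=\rho$. Therefore
$$\kappa\,\mathbb E\big[C_1\mathbf 1_{\{U\le x\}}+C_r(x\wedge U)\big]=\kappa C_1\int_0^x(\rho H-H')=C_r(x\wedge u_1)\le C_r(x\wedge1).\tag{5}$$

Condition on $\Theta=1$ and on the path. The expected loss of $\pi$ under $\tau$ is
$$\int_{[0,T]}(1-D_t)^+\,dc_t+C_r(D_T\wedge1).$$
The contribution of the same path to $J_D(\pi_u)$ is
$$\int_{[0,T]}\mathbf 1_{\{D_t<u\}}\,dc_t+C_1\mathbf 1_{\{u\le D_T\}}+C_r(D_T\wedge u).$$
By (4) and (5), the first expression is at least $\kappa$ times the average of the second over $u=U$. When $\Theta=0$, the loss of $\pi$ is at least that of $\pi_u$. Hence $R(\pi,\tau)\ge\kappa\,\mathbb E[J_D(\pi_U)]$. $\square$

We will also need to complete a deadline that uses only part of the available probability.

**Lemma 2 (Completion).** *Let $\tau$ be a deadline whose distribution function $G(t)=\mathbb P_1(\tau\le t)$ satisfies $dG\le dF$. There is an independent time $\xi$ such that the deadline $\tau'$, equal to $\tau\wedge\xi$ when $\Theta=1$, lies in $\mathcal T_F$ and satisfies*
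$$\inf_\pi R(\pi,\tau')\ge\inf_{\pi\ \mathrm{bounded}}R(\pi,\tau).$$

**Proof:** For $s<t$ with $S(s)>0$,
$$\frac{F(t)-F(s)}{S(s)}\ge\frac{G(t)-G(s)}{1-G(s)}.$$
So $S/(1-G)$, set to zero where $S=0$, is nonincreasing. Take it as the tail function of $\xi$. Then $\tau'$ has survival curve $S$.

Given $\xi$, compare a bounded policy $\pi$ under $\tau'$ with $\pi$ cut at $\xi$ under $\tau$. When $\Theta=1$, their losses differ only if $\xi\le T$ and $\xi<\tau$. In that case they are $c_{\xi-}+C_r$ and $c_{\xi-}+C_1$, respectively. When $\Theta=0$, the cut policy is again no worse. Averaging over $\xi$ proves the claim. $\square$

### 3.2 The Cutoff Policy

**Theorem 1 (A cutoff is nearly minimax).** *In the model of Section 2, for all $C_s,C_d\ge0$,*
$$\Big(1-\frac{C_1}{eC_r}\Big)B\le\overline R\le B.$$
*The constant is sharp. For all $p,C_0,C_1$, all $C_r\ge C_1$ and all $\varepsilon>0$, there are a Markov series and a curve $F$ with $0<\overline R\le(\kappa+\varepsilon)B$ whenever $C_s$ and $C_d$ are small enough.*

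**Proof:** The upper bound is (2).

*Lower bound.* Fix a bounded policy $\pi$. We construct a deadline that strikes only undecided cases for as long as any remain. Put
$$q(t)=\mathbb P_1(T>t),\qquad \bar t=\inf\{t:q(t)=0\},\qquad w(t)=\int_0^{t\wedge\bar t}\frac{dF}{q}.$$
The function $w$ is continuous with values in $[0,\infty]$. Let
$$D_t=1\wedge w(t\wedge T),\qquad t_u=\inf\{t:w(t)\ge u\},\qquad s=t_1\wedge\bar t.$$
By Fubini's theorem,
$$\mathbb E_1[D_t]=\int_0^tq\,dw=F(t)\qquad(t\le s).\tag{6}$$

Define $K_t=D_t$ for $t\le s$, and $1-K_t=(1-D_s)S(t)/S(s)$ for $t>s$, with $0/0=0$. By (6), this is a deadline $\tau\in\mathcal T_F$. We have $T\le\bar t$ almost surely under $\mathbb P_1$, so $s<t\le T$ forces $s=t_1$ and $K_t=D_t=1$. Thus Lemma 1 applies.

For $0<u\le1$, the policy $\pi_u$ is $\pi$ cut at the deterministic date $t_u$, or $\pi$ itself if $t_u=\infty$. It is therefore admissible. Under $\mathbb P_1$ it decides by time $t_u\wedge\bar t\le s$. By (6) and (3),
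$$J_D(\pi_u)=R(\pi_u,\infty)+pC_rF(t_u\wedge\bar t)\ge B.$$
Lemma 1 now gives $R(\pi,\tau)\ge\kappa B$.

*Sharpness.* Fix $n\ge2$ and let $r=1-1/n$. Let $X_t=(t,\mathbf 1_{\{t\ge\eta\}})$ consist of a clock and a flag raised at time $\eta$. When $\Theta=0$, let $\eta=\infty$. When $\Theta=1$, let $\eta$ take values in $\{0,1/n,\dots,1,\infty\}$. Choose its law and a continuous $F$ so that
$$\mathbb P_1(\eta>k/n)=\beta r^k,\qquad F(k/n)=\beta(1-r^k)/\rho\qquad(0\le k\le n).$$

Consider what a policy with cutoff $t$ declares on the unflagged path. Declaring 1 costs at least $(1-p)C_0\ge pC_1\beta$. Declaring 0 costs at least $pC_1\mathbb P_1(\eta>t)$. Since $\rho F(t)+\mathbb P_1(\eta>t)\ge\beta$ for all $t$, we get $B\ge pC_1\beta$.

Now sample at $0,1/n,\dots,1$. Declare 1 on seeing the flag, and declare 0 at time 1 if it has not appeared. For any $\tau\in\mathcal T_F$, put
$$m_k=\mathbb P_1\Big(\tfrac{k-1}n<\tau<\tfrac kn,\ \eta\ge\tfrac kn\Big)\le\frac{\beta r^{k-1}}{n\rho}\qquad(1\le k\le n).$$
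As $F$ has no atoms, the deadline is missed with $\mathbb P_1$-probability $\sum_km_k$. As $\tau$ does not anticipate $X$, a fraction $r^{n-k+1}$ of the mass $m_k$ has $\eta=\infty$ and would have received a false all-clear. Apart from fees and delay, the risk is therefore
$$pC_1\Big[\beta r^n+\sum_{k=1}^n(\rho-r^{n-k+1})m_k\Big]\le pC_1\beta\Big(1-\frac{r^n}{\rho}\Big).$$
Fees and delay add at most $(n+1)C_s+C_d$. Since $r^n\to1/e$, the claim follows. $\square$

Theorem 1 separates the two parts of the problem. Suspense is used only to choose one date, and the sampling schedule up to that date is designed as if there were no adverse event. When $C_r=10\,C_1$, this separation costs less than four percent.

The deadline in this proof was tailored to the policy. With free samples, one deadline defeats all policies at once.

**Theorem 2 (Disclosure helps little).** *If $C_s=0$, then for all $C_d\ge0$,*
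$$\kappa B\le\underline R\le\overline R\le B,$$
*and the constant $\kappa$ is sharp.*

**Proof:** By Theorem 1, only the first inequality needs proof. Fix $M>1$. Let $\mathcal K$ be the set of progressively measurable processes $k$ with $0\le k\le M$ and $\mathbb E_1[k_t]\le1$ for $dF$-almost every $t$. It is convex, closed and bounded in $L^2(\mathbb P_1\otimes dF)$, hence weakly compact. Write $J_k$ for $J_D$ with $D_t=\int_0^tk\,dF$. For bounded $\pi$, the map $k\mapsto J_k(\pi)$ is finite, affine and weakly continuous.

We use the Kneser–Fan minimax theorem [14]. It states that $\max_x\inf_yf=\inf_y\max_xf$ when $x$ ranges over a compact convex subset of a Hausdorff topological vector space, $y$ ranges over a convex set, and the real function $f$ is affine in each variable and continuous in $x$. We apply it to $\mathcal K$ and the finite mixtures of bounded policies. Approximating mixture weights by rationals, we obtain
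$$\max_{k\in\mathcal K}\ \inf_{\pi\ \mathrm{bounded}}J_k(\pi)=\inf_{n;\ \pi^1,\dots,\pi^n}\ \max_{k\in\mathcal K}\ \frac1n\sum_{i=1}^nJ_k(\pi^i).\tag{7}$$

Fix $\pi^1,\dots,\pi^n$. On each path, sort their pairs $(T_i,d_i)$ by decision time, breaking ties by label. The $i$th sorted pair is again a bounded policy, because an observer of the path knows at each moment which policies have decided and what they declared. Since $C_s=0$, the loss depends on the policy only through $(T,d)$, so sorting leaves the sum in (7) unchanged. We may thus assume $T_1\le\dots\le T_n$.

Put $h_0=0$ and $h_i=\inf\{t:\mathbb P_1(T_i>t)\le1/M\}$. These dates are nondecreasing in $i$. Define
$$k_t=\frac{\mathbf 1_{\{T_j>t\}}}{\mathbb P_1(T_j>t)}\quad\text{for }h_{j-1}\le t<h_j,\qquad k_t=0\quad\text{for }t\ge h_n.$$
Then $k\in\mathcal K$. By the ordering, $\mathbb E_1[k_t\mathbf 1_{\{T_i>t\}}]=1$ for all $t<h_i$. Also $\mathbb P_1(T_i>h_i)\le1/M$ by right-continuity. So (3) gives
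$$J_k(\pi^i)\ge R(\pi^i,\infty)+pC_rF(h_i)\ge B-pC_1/M\qquad(1\le i\le n).$$

By (7), there is a single $k^*\in\mathcal K$ with $J_{k^*}(\pi)\ge B-pC_1/M$ for every bounded policy. Let $D_t=\int_0^tk^*dF$, and let $\tau$ be the deadline with $K=D\wedge1$. Its law satisfies $dG\le dF$. Under continuous observation, every cut policy $\pi_u$ of Lemma 1 is admissible. Hence $R(\pi,\tau)\ge\kappa(B-pC_1/M)$ for all bounded $\pi$. Apply Lemma 2 and let $M\to\infty$. $\square$

Sorting requires the decision-maker to run all $n$ policies side by side, which is expensive when samples carry a fee. The next example shows that this obstruction is real.

**Proposition 1 (The fee matters).** *Fix $p,C_0,C_1,C_r$ and let $C_d=0$. There are non-Markov models with $C_s\downarrow0$ for which $\underline R/B\to0$.*

**Proof:** Let $L=\ln(1/C_s)$ and $m=4\lceil L\rceil$. The series has three phases.

- On $[i-1,i)$, for $i=1,\dots,m$, it shows the $i$th of $m$ independent uniform keys.
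- On $[m,m+1)$ it shows a list of $m$ numbers. If $\Theta=1$, the entries in a uniformly random set $A$ of $m/2$ positions repeat the corresponding keys. All other entries, and all entries if $\Theta=0$, are fresh independent uniforms.
- From time $m+1$ it shows $\Theta$.

Choose $F$ with $F(m)=0$ and $F(m+1)=C_sL$.

Sample $j=\lceil\log_2L\rceil$ randomly chosen keys, and then sample the list at time $m$. Declare 1 on a match, and otherwise sample at $m+1$ and declare $\Theta$. Given $\Theta=1$, $X$ and $\tau$, the probability of no match is at most $2^{-j}$. For each $\tau\in\mathcal T_F$, some deterministic choice of keys therefore has risk at most $(j+2)C_s+pC_r2^{-j}C_sL$. So $\underline R=O(C_s\ln L)$.

A cutoff $t\ge m+1$ contributes at least $pC_rC_sL$ to $B$. For a cutoff $t<m+1$, condition on the keys that the policy samples, and let $n$ be their number. They are independent of $(\Theta,A)$. If $n\ge L/4$, the fees are at least $C_sL/4$. If $n<L/4$, then $A$ avoids all sampled positions with probability at least $4^{-n}$. On that event, the observations have the same law as under $\Theta=0$. The expected error cost is then at least $pC_1\beta4^{-n}\ge pC_1\beta\sqrt{C_s}$. Hence $B$ is at least a constant multiple of $C_sL$. $\square$

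The example also shows why Theorem 1 concerns nonrandomized policies: secretly drawn sampling dates can beat every announced plan.

### 3.3 The Price of Dependence

We next compare with the independent deadline that has the same survival curve.

**Theorem 3 (Square-root law).** *For all $C_s,C_d\ge0$,*
$$\overline R\le B\le\sqrt{2pC_1R^\perp}.$$
*Conversely, for each $s\in(0,\beta]$ there are a Markov series and a curve $F$ such that $\underline R\ge pC_1s$, while $R^\perp\to pC_1s^2/2$ as $C_s,C_d\to0$.*

**Proof:** Let $\pi$ be bounded and write $R=R(\pi,\tau^\perp)$. The part of $R$ due to missed deadlines is $R_r=pC_r\mathbb E_1[F(T)]$. For $s\in(0,1]$, cut $\pi$ at an independent date $\zeta$ with
$$\mathbb P(\zeta>t)=(1-\rho F(t)/s)^+\le S(t).$$
Consider the average deadline-free risk of the cut policy. The costs inherited from $\pi$ total at most $R-R_r$. The forced all-clears cost at most $pC_1\rho\,\mathbb E_1[F(T)]/s=R_r/s$. The sum is at most $R/s$. Since $F(\zeta)$ is uniform on $[0,s/\rho]$,
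$$B\le R/s+pC_1s/2.$$
If $2R\le pC_1$, optimizing over $s$ gives $B\le\sqrt{2pC_1R}$. Otherwise the same bound follows from $B\le V(0)\le pC_1$.

For the converse, use a clock and a flag as before. Let $\eta=\infty$ when $\Theta=0$, and let $\mathbb P_1(\eta>t)=(s-t)^+$. A flag raised at a positive time is red with probability $1/\rho$, and every other flag is green. The event occurs when a red flag appears. In the remaining cases with $\Theta=1$, it occurs at an independent uniform time in $[1,2]$. Then $F$ is continuous and $F(t)=t/\rho$ on $[0,s]$.

Take any policy, and let $t\in[0,\infty]$ be its decision time on the unflagged path. If it declares 1 there, its risk is at least $(1-p)C_0\ge pC_1s$. Otherwise its risk is at least
$$pC_r(t\wedge s)/\rho+pC_1(s-t)^+=pC_1s.$$

Under $\tau^\perp$, sample at $0,s/n,\dots,s$. Declare 1 on seeing a flag, and declare 0 at time $s$ if none has appeared. This policy makes no errors, and $\mathbb E_1[\eta]=s^2/2$. Its risk is thus at most
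$$pC_1(s^2/2+s/n)+(n+1)C_s+C_d.$$
Together with the first part, this gives the stated limit. $\square$

An analysis that assumes independence can therefore be far too optimistic. If it predicts one percent of the risk $pC_1$ of an immediate all-clear, the true optimum can be fourteen percent. With $C_s=C_d=0$, the example also has $B\le V(0)\le pC_1s\le\underline R$. So the upper bounds in Theorems 1 and 2 are attained.

### 3.4 A Single Rendezvous

In this subsection we assume that $C_d=0$ and that the context is sufficient.

> **Sufficient context.** On each $\mathcal F_t$ we have $\mathbb P_0\ll\mathbb P_1$, with a right-continuous density process of the form $Z_t=z(t,X_t)$.
>
> **Hazard deadline.** A deadline whose hazard at time $t$ depends only on $(t,X_t)$.

Let $y_t=\min\{1,\gamma Z_t\}$, a bounded $\mathbb P_1$-supermartingale, and let $v(t)=\mathbb E_1[y_t]>0$. A policy with cutoff $t$ has deadline-free error cost at least $pC_1\mathbb E_1[y_T]\ge pC_1v(t)$. One sample at time $t$ attains this, by declaring 1 when $\gamma Z_t<1$. The cutoff risk for free samples is therefore
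$$B_0=pC_1\inf_{t\ge0}\{\rho F(t)+v(t)\}.$$

**Lemma 3 (Striking the ambiguous cases).** *Let $w(t)=\int_0^tdF/v$, and let $s<\infty$ satisfy $\rho w(s)\le1$. There is a hazard deadline in $\mathcal T_F$, with hazard nondecreasing in $Z_t$, under which every policy has risk at least $pC_r\int_0^se^{-w}dF$.*

**Proof:** Let $\Lambda_t=\int_0^{t\wedge s}y\,dw$ and $K_t=1-e^{-\Lambda_t}$. The law of this deadline satisfies $dG\le v\,dw=dF$.

For a bounded policy, false alarms cost $pC_1\mathbb E_1[\gamma Z_T;\,d=1]$, and false all-clears cost $pC_1\mathbb E_1[1-K_T;\,d=0]$. Hence
$$R(\pi,\tau)\ge pC_1\,\mathbb E_1\big[\rho K_T+(1-K_T)y_T\big].$$
Since $\Lambda\le w$, we have $K_T\ge\int_0^{T\wedge s}e^{-w}y\,dw$. On $\{T<s\}$, the supermartingale property and $\rho w(s)\le1$ give
$$(1-K_T)y_T\ge e^{-w(T)}y_T\ge\mathbb E_1\Big[\rho\int_T^se^{-w}y\,dw\ \Big|\ \mathcal F_T\Big].$$
Adding the two bounds,
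$$R(\pi,\tau)\ge pC_r\int_0^se^{-w}v\,dw=pC_r\int_0^se^{-w}dF.$$
Lemma 2 completes the deadline by adding a hazard that depends on time alone. $\square$

**Corollary 1 (One rendezvous suffices).** *Suppose that $C_d=0$ and the context is sufficient. For every $C_s\ge0$, the infimum of the worst-case risk over single-sample policies is at most $C_s+B_0$. Moreover,*
$$\underline R\ge\kappa B_0,$$
*and some hazard deadline in $\mathcal T_F$ forces every policy to have risk at least $\tfrac12(1-e^{-2})B_0$.*

**Proof:** The first claim is the union bound behind (2). The second follows from Theorem 2, because a fee can only increase the optimal risk.

For the third, put $x(t)=pC_rF(t)/B_0$, and choose $s$ with $x(s)=1-1/e$. This is possible because $0<B_0\le pC_r$. By the definition of $B_0$ we have $pC_1v\ge B_0(1-x)$, so $\rho w\le-\ln(1-x)$ on $[0,s]$. Thus $\rho w(s)\le1$ and $e^{-w}\ge1-x$. Lemma 3 gives the bound
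$$B_0\int_0^{1-1/e}(1-x)\,dx=\tfrac12(1-e^{-2})B_0.\qquad\square$$

In the drift-diffusion model, the constant-factor gaps vanish in the limit of a slow deadline.

**Theorem 4 (Loss of the sequential advantage).** *Let $X_t=a\Theta t+W_t$, where $a\ne0$ and $W$ is a standard Brownian motion. Let $F(t)=1-e^{-\lambda t}$, $C_d=0$ and $C_s=O(\lambda)$, with the other parameters fixed. Put $L=\ln(1/\lambda)$. As $\lambda\to0$, both $\underline R$ and $\overline R$ equal*
$$\frac{8pC_r\lambda}{a^2}\Big(L-\frac12\ln L+O(1)\Big),\qquad\text{whereas}\qquad R^\perp=\frac{2pC_r\lambda}{a^2}\,L\,(1+o(1)).$$
*A single sample achieves the upper bound on $\overline R$. A hazard deadline that is monotone in $X_t$ achieves the lower bound on $\underline R$.*

**Proof:** Here $Z_t=\exp(-aX_t+a^2t/2)$, and under $\mathbb P_1$ we have $\ln Z_t\sim N(-a^2t/2,\,a^2t)$. Put $I=a^2/8$. The identity $\min\{1,x\}=\sqrt x\,e^{-|\ln x|/2}$ and a Gaussian change of measure give
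$$v(t)=\sqrt\gamma\,e^{-It}\,\mathbb E\big[e^{-|\ln\gamma+aW_t|/2}\big]\asymp(1+t)^{-1/2}e^{-It}.$$
Let $t_\lambda=(L-\tfrac12\ln L)/I$, so that $v(t_\lambda)\asymp\lambda$. One sample at $t_\lambda$ has worst-case risk at most $pC_r\lambda t_\lambda+O(\lambda)$.

For $t\le t_\lambda$, the estimate for $v$ gives $w(t)\le Ce^{-I(t_\lambda-t)}$, with $C$ independent of $\lambda$. So Lemma 3 applies with $s=t_\lambda-O(1)$, and
$$\int_0^se^{-w}dF\ge F(s)-\lambda\int_0^sw(t)\,dt=\lambda t_\lambda-O(\lambda).$$
This proves the expansion of $\underline R$ and $\overline R$.

It remains to treat $R^\perp$. Fix $\varepsilon\in(0,1)$ and put $t_\pm=2(1\pm\varepsilon)L/a^2$.

For the upper bound, sample at $t_+$ and declare 1 if $Z_{t_+}\le\lambda$. Otherwise apply the single-sample test at $t_\lambda$. Since $\mathbb P_0(Z_{t_+}\le\lambda)\le\lambda$, errors and fees cost $O(\lambda)$. Since $\mathbb P_1(Z_{t_+}>\lambda)\to0$, missed deadlines cost at most $pC_r\lambda(t_++o(L))$.

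For the lower bound, take any policy with risk $O(\lambda L)$ under $\tau^\perp$. Since $S(t_-)\to1$, we have $\mathbb P_1(T\le t_-,d=0)\to0$. Also $\mathbb P_0(T\le t_-,d=1)=O(\lambda L)$, so
$$\mathbb P_1(T\le t_-,d=1)\le\mathbb P_1\big(Z_{t_-}<\lambda^{1-\varepsilon/2}\big)+\lambda^{-1+\varepsilon/2}\,\mathbb P_0(T\le t_-,d=1)\to0.$$
Thus $\mathbb P_1(T>t_-)\to1$, and the risk is at least $pC_rF(t_-)(1-o(1))$. Let $\varepsilon\to0$. $\square$

Under an independent deadline, the expected harm per unit time shrinks as more cases are diagnosed. A dependent deadline keeps that harm nearly constant by concentrating on the cases that still look healthy. Diagnosing the clear cases early then gains nothing to leading order, and the best date is the one at which the remaining error falls to the order of the hazard rate.

## 4 Conclusions

We studied timely decisions when the survival curve is known but its dependence on the time series is not. If a missed deadline costs at least as much as a false all-clear, a cutoff date is minimax among nonrandomized policies up to the factor $(1-C_1/(eC_r))^{-1}$, and the constant in this bound is sharp. With free samples, disclosing the dependence improves the worst case by no more than that factor. Relative to an independent deadline, the largest possible loss follows a sharp square-root law.

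Two questions remain open. Proposition 1 uses a non-Markov series, and we do not know whether Theorem 2 holds up to a constant for Markov series with a positive fee. We also do not know the best constant for hazard deadlines in Corollary 1.
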